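\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\co}{co}

\title[On the order of generalized convexity]{On the order of generalized convexity needed for approximate Pareto solutions in robust interval-valued multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate solutions, Generalized convexity, Helly number, Duality relations, Interval-valued multiobjective optimization, Robust nonsmooth optimization.}
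\subjclass{90C29, 90C46, 90C26, 49J52, 52A35}

\begin{document}

\begin{abstract}
Quan, An and Tuyen proved sufficiency, Wolfe-type duality and saddle point theorems for approximate Pareto solutions of robust interval-valued multiobjective problems in $\R^n$ under generalized convexity. This condition asks, for two points $x$ and $z$, for one direction of length at most $\|x-z\|$ that serves all endpoints of the objectives and all active scenarios. We ask for a common direction only for $k$ of these functions at a time. By Helly's theorem, $k=n+1$ suffices. We prove that $k=n$ suffices if the data are locally weakly convex, the geometric constraint set is convex, and the condition holds at every point of that set. For every $k<n$ the three theorems fail, even for $C^2$ data. In the same setting, the worst-case loss in the tolerance of the sufficiency theorem is $\Lambda\sqrt{1/k-1/n}$ up to absolute constants, where $\Lambda$ is the weighted size of the subgradients in the Karush--Kuhn--Tucker condition. Examples show that $k=n$ does not suffice without weak convexity, or if the condition is assumed at one point only.
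\end{abstract}

\maketitle

\section{Introduction}

In robust optimization a constraint must hold in every scenario of an uncertainty set \cite{BEN,Chuong}. In interval-valued optimization each objective contributes two functions, its lower and upper endpoints \cite{Wu}. A multiobjective problem with both features is therefore described by a large, often infinite, family of functions.

\medskip

Approximate solutions of such problems were studied by Quan, An and Tuyen \cite{QAT}. Following Loridan \cite{Loridan}, they allow a small violation of the constraints. They prove that a Karush--Kuhn--Tucker (KKT) pair up to a precision $\E$ exists when the sum of the endpoints is bounded below. Under generalized convexity, such a pair gives an almost $\E$-quasi Pareto solution, solves a Wolfe-type dual problem approximately, and is a quasi-$\E$ Pareto saddle point \cite[Theorems 3.3, 4.1 and 5.1]{QAT}.

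\medskip

Generalized convexity in this sense is a form of Hanson's invexity \cite{Hanson} adapted to approximate solutions; see also \cite{CK,FMZ,HTT}. For two points $x$ and $z$ it requires a direction $\omega$ such that
\begin{equation}\label{intro}
\|\omega\|\le\|x-z\|\quad\text{and}\quad q(x)-q(z)\ge\langle\xi_q,\omega\rangle
\end{equation}
for every endpoint and every active scenario $q$, where $\xi_q$ is a subgradient of $q$ at $z$. All these functions must share the same $\omega$.

\medskip

In this paper we determine how much sharing is needed. We call the problem generalized convex \emph{of order $k$} if \eqref{intro} can be solved for any $k$ of the functions at a time. Since $\omega\in\R^n$, Helly's theorem shows that order $n+1$ is the original condition. Suppose now that the data are locally weakly convex, the geometric constraint set is convex, and the condition of order $k$ holds at all its points. We prove the following.
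\begin{enumerate}[(a)]
\item Order $n$ implies the three conclusions above (Theorems \ref{sufficiency} and \ref{duality}). No coercivity or constraint qualification is needed.
\item For $k<n$, a KKT pair still gives an almost quasi Pareto solution, with a tolerance larger by at most $3\Lambda\sqrt{1/k-1/n}$. Here $\Lambda$ is the weighted size of the subgradients in the KKT condition (Theorem \ref{sufficiency}).
\item For all $1\le k<n$, the constant $3$ cannot be replaced by any number below $10^{-4}$, and each of the three conclusions can fail. This happens with $C^2$ data, one objective and one uncertain constraint (Theorem \ref{lower}).
\end{enumerate}
Thus the threshold is exactly $n$. Behind (a) is a Helly-type statement: finitely many locally weakly convex functions are generalized convex on a closed convex subset of $\R^n$ as soon as any $n$ of them are (Corollary \ref{helly}). This statement becomes false if one function has a concave kink, or if the condition is imposed at a single point. It also becomes false if the bound in \eqref{intro} is relaxed to $(1+\eta)\|x-z\|$, for any $\eta>0$.

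\medskip

The closest earlier result known to us is that of Mart\'inez-Legaz \cite{ML}: finitely many differentiable functions are invex with a common direction exactly when all their nonnegative combinations are invex. Together with Helly's theorem, this leads to the number $n+1$. We are not aware of an earlier reduction to $n$, or of lower bounds for smaller orders. Several of our tools are borrowed. Lemma \ref{pit} is a mountain pass argument; Thoma, Shen and He \cite{TSH} use the mountain pass theorem to study sublevel sets of invex functions. The estimate in (b) follows Maurey's sampling method \cite{Pisier}, with the pivotal rounding of \cite{DT}; see \cite{ABMT} for related dimension-free Carath\'eodory and Helly theorems. The main new step is Lemma \ref{value}.

\medskip

Section \ref{prelim} collects notation and auxiliary facts. Section \ref{order} introduces generalized convexity of order $k$ and proves the basic inequality. Section \ref{conseq} derives the optimality conditions and duality relations. The lower bound and the examples are in Section \ref{examples}, and Section \ref{concl} concludes.

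\section{Preliminaries}\label{prelim}

The space $\R^n$ carries the Euclidean norm, and $\mathbb{B}$ is its closed unit ball. We write $\co A$ for the convex hull of $A$ and $A^\circ$ for its polar cone, and we put $|A|:=\sup_{a\in A}\|a\|$. The symbols $\partial q(z)$ and $N(z;S)$ denote the limiting subdifferential and the limiting normal cone \cite{Mor}. If $S$ is closed and convex, then $N(z;S)$ is the normal cone of convex analysis, and $[N(z;S)]^\circ$ is the closure of $\{t(a-z): t>0,\ a\in S\}$.

\begin{definition}
A family of functions $q\colon\R^n\to\R$ is \emph{locally weakly convex} if every point has a convex neighborhood on which all the functions $q+\frac\rho2\|\cdot\|^2$ are convex, for some common $\rho\ge0$.
\end{definition}

Convex functions and functions with a locally Lipschitz gradient are locally weakly convex. The next facts follow from the convex case by adding a quadratic.

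\begin{proposition}[{see \cite{Roc,Mor}}]\label{facts}
Let $q$ be locally weakly convex and let $z\in\R^n$.
\begin{enumerate}[\rm(i)]
\item The function $q$ is locally Lipschitz, $\partial q$ is upper semicontinuous with nonempty compact convex values, and $q'(z;w)=\max_{\xi\in\partial q(z)}\langle\xi,w\rangle$.
\item There is $\rho\ge0$ such that $q(x)\ge q(z)+\langle\xi,x-z\rangle-\frac\rho2\|x-z\|^2$ for all $\xi\in\partial q(z)$ and all $x$ near $z$.
\item A maximum of finitely many locally weakly convex functions is locally weakly convex. Its subdifferential is the convex hull of the subdifferentials of the active functions.
\item If $z$ minimizes $q$ on a closed convex set $S$, then $0\in\partial q(z)+N(z;S)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{minimax}
Let $S$ be closed and convex, $z\in S$, $R\ge0$, $\xi_1,\dots,\xi_k\in\R^n$ and $\Delta_1,\dots,\Delta_k\in\R$. There is $\omega\in[N(z;S)]^\circ\cap R\mathbb{B}$ with $\langle\xi_r,\omega\rangle\le\Delta_r$ for all $r$ if and only if
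\[
\sum_r\alpha_r\Delta_r\ge-R\Big\|\sum_r\alpha_r\xi_r+\nu\Big\|\quad\forall\alpha\in\R^k_+,\ \forall\nu\in N(z;S).
\]
\end{proposition}

\begin{proof}
The minimum of $\langle\xi,\cdot\rangle$ on $[N(z;S)]^\circ\cap R\mathbb{B}$ is $-R\min_{\nu\in N(z;S)}\|\xi+\nu\|$. Apply the minimax theorem to $\sum_r\alpha_r(\langle\xi_r,\omega\rangle-\Delta_r)$, with $\alpha$ in the unit simplex.
\end{proof}

We also use Nagumo's invariance theorem in the following form.

\begin{proposition}[{see \cite{Brezis}}]\label{nagumo}
Let $S$ be closed and convex, and let $V$ be a smooth vector field on an open set $O\subset\R^n$ with $V(z)\in[N(z;S)]^\circ$ for $z\in S\cap O$. Then a trajectory that starts in $S\cap O$ remains in $S$ as long as it exists.
\end{proposition}

The next two lemmas are classical in substance, and we include their short proofs. The first is a case of a theorem of Marcinkiewicz and Zygmund \cite{MZ}, proved here by the envelope method of \cite{Maly}. The second is a convexity test of de la Vall\'ee Poussin type.

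\begin{lemma}\label{peano}
Let $y\colon\R\to\R^n$ be any map, and let $T$ be the set of $t$ at which $y(t+s)=y(t)+sw+O(s^2)$ for some $w=w(t)$. Then, at all $t\in T$ outside a null set, $y(t+s)=y(t)+sw+s^2w_2+o(s^2)$ for some $w_2$.
\end{lemma}

\begin{proof}
We may assume that $n=1$. For an open interval $D$ with rational endpoints and $C\in\mathbb{N}$, let $T'$ be the set of $t\in T\cap D$ such that
\[
|y(t')-y(t)-w(t)(t'-t)|\le C(t'-t)^2\quad\forall t'\in D.
\]
These countably many sets cover $T$. Fix a nonempty one. On $D$, let $y^-(t')$ be the supremum of $y(t)+w(t)(t'-t)-C(t'-t)^2$ over $t\in T'$, and let $y^+(t')$ be the infimum of the same expression with $+C$ in place of $-C$. Then $y^-\le y\le y^+$, with equality on $T'$. Up to quadratics, $y^-$ is convex and $y^+$ is concave, so both have second-order expansions almost everywhere. At a nonisolated point of $T'$ where both expansions exist, they coincide, and $y$ has the same expansion. The isolated points of $T'$ are countable.
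\end{proof}

We call $t$ a \emph{concavity point} of $\sigma\colon\R\to\R$ if there are $a\in\R$ and $\eta>0$ such that $\sigma(t+s)\le\sigma(t)+as-\eta s^2$ for all small $|s|$.

\begin{lemma}\label{test}
Let $\sigma\colon\R\to\R$ be continuous. Suppose that its concavity points form a null set and that, for every $t$,
\begin{equation}\label{second}
\liminf_{s\to0}\frac{\sigma(t+s)+\sigma(t-s)-2\sigma(t)}{s^2}>-\infty .
\end{equation}
Then $\sigma$ is convex.
\end{lemma}

\begin{proof}
Take open sets $O_i$ of measure at most $2^{-i}$ that contain all concavity points. Let $\psi$ be a second primitive of $1+\sum_i\mathbf{1}_{O_i}$. If $\sigma$ is not convex, neither is $\sigma+\eta\psi$ for small $\eta>0$. After subtraction of a suitable affine function, $\sigma+\eta\psi$ has a local maximum at some $t$. Hence, for some $a$ and all small $|s|$,
\[
\sigma(t+s)\le\sigma(t)+as-\eta\,[\psi(t+s)-\psi(t)-\psi'(t)s].
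\]
The bracket is at least $s^2/2$, so $t$ is a concavity point and lies in every $O_i$. The bracket divided by $s^2$ then tends to $+\infty$, contrary to \eqref{second}.
\end{proof}

Finally, we identify an $m$-tuple of closed bounded intervals with the vector of its $2m$ endpoints. For $a,b\in\R^{2m}$ we write $a\prec b$ if $a\le b$ componentwise and $a\ne b$. This is Pareto dominance for the lower-upper order of intervals.

\section{Generalized convexity of order $k$}\label{order}

Let $S\subset\R^n$ be nonempty and closed, and let $\V_1,\dots,\V_p$ be nonempty compact subsets of Euclidean spaces. The robust problem of \cite{QAT} is
\begin{equation}\label{RMP}\tag{RMP}
\begin{split}
&LU\text{-}\mathrm{Min}\ f(x):=\big([f_1^L(x),f_1^U(x)],\dots,[f_m^L(x),f_m^U(x)]\big)\\
&\text{subject to }x\in\Omega:=\{x\in S: g_j(x,v)\le0\ \ \forall v\in\V_j,\ j=1,\dots,p\},
\end{split}
\end{equation}
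where $f_i^L,f_i^U\colon\R^n\to\R$ are locally Lipschitz and $f_i^L\le f_i^U$ on $S$. Put $g_j(x):=\max_{v\in\V_j}g_j(x,v)$, and let $\V_j(x)$ be the set of maximizers.

We keep the standing assumptions of \cite{QAT}. Each $g_j(x,\cdot)$ is upper semicontinuous, the functions $g_j(\cdot,v)$ are locally Lipschitz uniformly in $v$, and the map $(x,v)\mapsto\partial_xg_j(x,v)$ is closed at every $(z,v)$ with $v\in\V_j(z)$. These assumptions give
\begin{equation}\label{suprule}
\partial g_j(z)\subset\co\bigcup_{v\in\V_j(z)}\partial_xg_j(z,v);
\end{equation}
see the proof of \cite[Theorem 3.3]{Chuong} and \cite[Lemma 3.2]{QAT}.

The \emph{members} of $(f,g)$ at $z$ are the $2m$ endpoints $f_i^L,f_i^U$ and the functions $g_j(\cdot,v)$ with $v\in\V_j(z)$.

\begin{definition}\label{def-order}
The pair $(f,g)$ is \emph{generalized convex of order $k$ on $S$ at $z\in S$} if the following holds. For every $x\in S$, every set of at most $k$ members $q$ at $z$, and every choice of one subgradient $\xi_q\in\partial q(z)$ for each of them, there is $\omega\in[N(z;S)]^\circ$ that satisfies \eqref{intro} for all these $q$.
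\end{definition}

\begin{remark}
Without the bound $k$, this is generalized convexity as in \cite[Definition 3.6]{QAT}. For each $q$ the admissible $\omega$ form a compact convex subset of $\R^n$. By Helly's theorem, generalized convexity is therefore the same as order $n+1$. We use the same terms for a finite family of functions, all of which then count as members.
\end{remark}

Our positive results use the following assumption.
\begin{itemize}
\item[($\mathcal{W}$)] The set $S$ is convex, and the family of all $f_i^L$, $f_i^U$ and $g_j(\cdot,v)$, $v\in\V_j$, is locally weakly convex.
\end{itemize}

Assume ($\mathcal{W}$) for the rest of this section. List the $2m$ endpoints and the worst-case functions $g_1,\dots,g_p$ as $h=(h_1,\dots,h_M)$. Put $A_l(z):=\partial h_l(z)$ if $h_l$ is an endpoint, and $A_l(z):=\bigcup_{v\in\V_j(z)}\partial_xg_j(z,v)$ if $h_l=g_j$. Each $h_l$ is locally weakly convex. By \eqref{suprule} and Proposition \ref{facts}(i), (ii), we have $\partial h_l(z)=\co A_l(z)$.

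Suppose that $(f,g)$ is generalized convex of order $k$ at every point of $S$. Then
\begin{equation}\label{P}
\sum_r\alpha_r[h_{l_r}(x)-h_{l_r}(z)]\ge-\Big\|\sum_r\alpha_r\xi_r+\nu\Big\|\,\|x-z\|
\end{equation}
whenever $x,z\in S$, $\nu\in N(z;S)$, $\alpha_r\ge0$, $\xi_r\in A_{l_r}(z)$, and the sums have at most $k$ terms. Indeed, subgradients of the same member can be merged, because its subdifferential is convex. Proposition \ref{minimax} then applies, and $g_j(x)-g_j(z)\ge g_j(x,v)-g_j(z,v)$ for $v\in\V_j(z)$. We call this property $(P_k)$. For $1\le k\le n$, put
\[
\delta_{n,k}:=\sqrt{\frac1k-\frac1n}.
\]

\begin{theorem}\label{main}
Assume {\rm($\mathcal{W}$)} and $(P_k)$, where $1\le k\le n$. Then, for all $x,z\in S$, all $\nu\in N(z;S)$, and any finite number of $\alpha_r\ge0$ and $\xi_r\in A_{l_r}(z)$,
\begin{equation}\label{basic}
\sum_r\alpha_r[h_{l_r}(x)-h_{l_r}(z)]\ge-\Big(\Big\|\sum_r\alpha_r\xi_r+\nu\Big\|+3\delta_{n,k}\sum_r\alpha_r\|\xi_r\|\Big)\|x-z\|.
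\end{equation}
In particular, $(P_n)$ implies \eqref{P} for any finite number of terms.
\end{theorem}

The case $k=n$ requires three lemmas. For $c\in\R^M$, put
\[
G_c(x):=\max_l\,[h_l(x)-c_l],\qquad\tau(c):=\inf_{x\in S}G_c(x).
\]
The set $\partial G_c(z)$ is the convex hull of the sets $A_l(z)$ over the indices $l$ that attain the maximum at $z$. We call $z\in S$ a \emph{pit} of $G_c$ if $0$ is an interior point of $\partial G_c(z)$. Away from pits, $n$ subgradients are enough.

\begin{lemma}\label{nonpit}
Assume $(P_n)$. Let $z\in S$ not be a pit of $G_c$, and let $\zeta\in\partial G_c(z)+N(z;S)$. Then there is a probability vector $\mu\in\R^M$ such that
\[
G_c(x)\ge\langle\mu,h(x)-c\rangle\ge G_c(z)-\|\zeta\|\,\|x-z\|\quad\forall x\in S.
\]
\end{lemma}

\begin{proof}
Write $\zeta=\xi+\nu$ with $\xi\in\partial G_c(z)$ and $\nu\in N(z;S)$. Since $z$ is not a pit, $t\xi$ is a boundary point of $\partial G_c(z)$ for some $t\in[0,1]$. By Carath\'eodory's theorem in a supporting hyperplane, $t\xi$ is a convex combination of at most $n$ vectors $\xi_r\in A_{l_r}(z)$ with $h_{l_r}(z)-c_{l_r}=G_c(z)$. Apply \eqref{P} to this combination and the normal vector $t\nu$.
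\end{proof}

A pit is a strict local minimizer. The next lemma shows that it is a global one.

\begin{lemma}\label{pit}
Assume $(P_n)$. If $y$ is a pit of $G_c$, then there are $\kappa,R>0$ such that
\[
G_c(x)\ge G_c(y)+\kappa\min\{\|x-y\|,R\}\quad\forall x\in S.
\]
\end{lemma}

\begin{proof}
Write $G:=G_c$. The set $\partial G(y)$ contains a ball $2\kappa\mathbb{B}$, so Proposition \ref{facts}(ii) gives $R>0$ such that
\begin{equation}\label{sharp}
G(x)\ge G(y)+\kappa\|x-y\|\quad\text{if }\|x-y\|\le R.
\end{equation}
Put $\beta:=G(y)+\kappa R$. Suppose that some $x_0\in S$ satisfies $\|x_0-y\|>R$ and $G(x_0)<\beta$. Choose $b$ with $\max\{G(x_0),G(y)\}<b<\beta$, put $\gamma:=b-G(x_0)$, and consider the closed set
\[
Z:=\{z\in S: G(z)\le b\ \text{ or }\ 0\in\partial G(z)\}.
\]
If $z\in S$ is not a pit and $G(z)>b$, then Lemma \ref{nonpit} gives
\begin{equation}\label{slope}
\|\zeta\|\,\|z-x_0\|>\gamma\quad\forall\zeta\in\partial G(z)+N(z;S).
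\end{equation}
Hence every $z\in Z$ with $G(z)>b$ is a pit, and \eqref{slope} holds on $S\setminus Z$.

We first construct a descent flow. Let $z\in S\setminus Z$, and let $\zeta$ be the element of least norm in $\partial G(z)+N(z;S)$. The vector $w:=-2\zeta/\|\zeta\|^2$ lies in $[N(z;S)]^\circ$ and satisfies
\begin{equation}\label{field}
\max_{\xi\in\partial G(z)}\langle\xi,w\rangle<-1,\qquad\|w\|<\frac2\gamma\|z-x_0\|.
\end{equation}
After a small perturbation we may take $w=t(a-z)$ with $t>0$ and $a\in S$. By upper semicontinuity of $\partial G$, the field $z'\mapsto t(a-z')$ satisfies \eqref{field} at all $z'$ near $z$. Glue these fields, and the zero field on $\R^n\setminus S$, by a smooth partition of unity. This gives a smooth field $V$ on $\R^n\setminus Z$ such that, for $z\in S\setminus Z$, the vector $V(z)$ lies in $[N(z;S)]^\circ$ and satisfies \eqref{field}.

By Proposition \ref{nagumo}, the trajectory of a point $x\in S\setminus Z$ stays in $S\setminus Z$. Along it, $G$ decreases at rate at least $1$, so its lifetime is at most $G(x)-b$. By \eqref{field} and Gronwall's inequality its speed is bounded. It therefore converges to a point $e(x)$, which lies in $Z$ because the trajectory cannot be continued. For $x\in Z$ put $e(x):=x$. Define
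\[
U:=\{x\in S:\|x-y\|<R,\ G(x)<\beta\},\qquad X:=\{x\in S: e(x)\in U\}.
\]
Then $y\in X$ and $x_0\notin X$.

We claim that each $z\in Z$ has a relatively open neighborhood $U_z\subset S$ contained in $X$ or in $S\setminus X$. By \eqref{sharp}, a trajectory that starts in $\{G<\beta\}$ cannot reach the sphere $\|x-y\|=R$, even in the limit. Thus $U\subset X$, and the set $\{x\in S:\|x-y\|>R,\ G(x)<\beta\}$ misses $X$. If $G(z)<\beta$, one of these two sets serves as $U_z$. If $G(z)\ge\beta$, then $z$ is a pit, and \eqref{sharp} holds at $z$ with some constants $\kappa',R'$. Take
\[
U_z:=\{x\in S:\|x-z\|<R',\ G(x)<G(z)+\kappa'R'\}.
\]
For $x\in U_z$ the same reasoning gives $e(x)\in U_z$. Hence $G(e(x))\ge G(z)\ge\beta$ and $x\notin X$. The claim follows.

The trajectory of any $x\in S\setminus Z$ enters $U_{e(x)}$ before the end of its lifetime. By continuous dependence on the initial point, so do the trajectories of all nearby points of $S$. Since $e$ is constant along trajectories, $X$ is both open and closed in $S$. This contradicts the connectedness of $S$.
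\end{proof}

The constant $1$ in the bound $\|\omega\|\le\|x-z\|$ becomes essential in the next lemma.

\begin{lemma}\label{value}
Assume $(P_n)$. If $\tau$ is finite at one point, then it is finite and convex on $\R^M$.
\end{lemma}

\begin{proof}
Since $|G_c-G_{c'}|\le\|c-c'\|_\infty$, the function $\tau$ is finite and Lipschitz. Fix $c^0,u\in\R^M$ and put $\sigma(t):=\tau(c^0+tu)$. We verify the hypotheses of Lemma \ref{test}. Let $y(t)$ be a minimizer of $G_{c^0+tu}$ on $S$ if there is one, and any point otherwise. Fix $t$ and put $c:=c^0+tu$.

\smallskip
\emph{Case 1: $G_c$ has no pit.} For $\eta>0$ let $z_\eta$ minimize $G_c+\eta\|\cdot\|^2$ on $S$. We have $\tau(c)+\eta\|z_\eta\|^2\le G_c(x)+\eta\|x\|^2$ for every $x\in S$, so $\eta\|z_\eta\|^2\to0$ as $\eta\to0$. By Proposition \ref{facts}(iv), Lemma \ref{nonpit} applies at $z_\eta$ with $\zeta=-2\eta z_\eta$. For fixed $x$, the error $2\eta\|z_\eta\|\,\|x-z_\eta\|$ tends to $0$. A limit point $\mu$ of the resulting probability vectors therefore satisfies $\langle\mu,h(x)-c\rangle\ge\tau(c)$ on $S$. It follows that
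\[
\sigma(t+s)\ge\sigma(t)-s\langle\mu,u\rangle\quad\forall s\in\R .
\]
So \eqref{second} holds at $t$, and $t$ is not a concavity point.

\smallskip
\emph{Case 2: $G_c$ has a pit.} By Lemma \ref{pit}, the pit is $y:=y(t)$. If $x\in S$ and $G_{c+su}(x)\le G_{c+su}(y)$, then $G_c(x)\le G_c(y)+2|s|\,\|u\|_\infty$. By Lemma \ref{pit} again, $G_{c+su}$ has a minimizer on $S$ for small $|s|$, and
\[
d(s):=y(t+s)-y=O(s).
\]
Choose finitely many $\xi_r\in A_{l_r}(y)$, with $h_{l_r}(y)-c_{l_r}=\sigma(t)$, whose convex hull has $0$ in its interior. There are weights $\alpha_r>0$ with $\sum_r\alpha_r=1$ and $\sum_r\alpha_r\xi_r=0$. Proposition \ref{facts}(ii) and the definition of $\sigma$ give
\begin{equation}\label{two-sided}
\langle\xi_r,d(s)\rangle-\frac\rho2\|d(s)\|^2\le h_{l_r}(y(t+s))-h_{l_r}(y)\le su_{l_r}+\sigma(t+s)-\sigma(t).
\end{equation}
Averaging with the weights $\alpha_r$ yields $\sigma(t+s)\ge\sigma(t)-s\sum_r\alpha_ru_{l_r}-O(s^2)$. So \eqref{second} holds at $t$.

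Now suppose that $t$ is a concavity point, with constants $a$ and $\eta$. Put $b_r:=u_{l_r}+a$. Then \eqref{two-sided} gives
\begin{equation}\label{concave}
\langle\xi_r,d(s)\rangle-\frac\rho2\|d(s)\|^2\le h_{l_r}(y(t+s))-h_{l_r}(y)\le sb_r-\eta s^2 .
\end{equation}
Averaging for both signs of $s$, we get $\sum_r\alpha_rb_r=0$, and then
\begin{equation}\label{nonzero}
\frac\rho2\|d(s)\|^2\ge\eta s^2 .
\end{equation}
The numbers $\langle\xi_r,d(s)\rangle-sb_r$ are bounded above by $O(s^2)$, and their average with the positive weights $\alpha_r$ is zero. Hence each of them is $O(s^2)$. Let $w$ be a limit point of $d(s)/s$. Since the $\xi_r$ span $\R^n$, we obtain
\begin{equation}\label{first}
\langle\xi_r,w\rangle=b_r\ \text{ for all }r,\qquad d(s)=sw+O(s^2).
\end{equation}
By \eqref{nonzero}, $w\ne0$.

The $\xi_r$ generate $\R^n$ as a convex cone. By Carath\'eodory's theorem for cones, for each sign we can write $\mp w/\|w\|=\sum_r\beta_r^\pm\xi_r$, where $\beta^\pm\ge0$ has at most $n$ nonzero entries. For small $s>0$, apply \eqref{P} at $y$ with the weights $\beta^\pm$, the point $x=y(t\pm s)$ and $\nu=0$. Together with \eqref{concave} and \eqref{first}, this gives
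\[
-\|d(\pm s)\|\le\sum_r\beta_r^\pm(\pm sb_r-\eta s^2)=-s\|w\|-\eta s^2\sum_r\beta_r^\pm .
\]
Consequently, for some $\eta'>0$,
\begin{equation}\label{toolong}
\|d(s)\|+\|d(-s)\|\ge2s\|w\|+\eta's^2 .
\end{equation}
An expansion $d(s)=sw+s^2w_2+o(s^2)$ would give
\[
\|d(\pm s)\|=s\|w\|\pm s^2\frac{\langle w,w_2\rangle}{\|w\|}+o(s^2),
\]
which contradicts \eqref{toolong}.

\smallskip
Thus, at every concavity point, $y(\cdot)$ has the expansion in \eqref{first} but no second-order expansion. By Lemma \ref{peano}, the concavity points form a null set. Lemma \ref{test} shows that $\sigma$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x$, $z$, $\nu$ and the $\xi_r$. Both sides of \eqref{basic} are affine functions of the weights on the polyhedron
\[
\Big\{\beta\ge0:\ \sum_r\beta_r\xi_r=\sum_r\alpha_r\xi_r\Big\}.
\]
So it suffices to prove \eqref{basic} for its vertices, with the given $\nu$, and for its extreme directions, with $\nu=0$. A vertex has at most $n$ nonzero entries. An extreme direction has at most $n+1$, and if it has $n+1$, the corresponding $\xi_r$ span $\R^n$. We denote the weights under consideration again by $\alpha$.

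\smallskip
\emph{The case $k=n$.} By $(P_n)$, we need only consider $n+1$ positive weights with $\sum_r\alpha_r=1$ and $\sum_r\alpha_r\xi_r=0$, where the $\xi_r$ span $\R^n$. Then $z$ is a pit of $G_{h(z)}$. Lemma \ref{pit} gives $\tau(h(z))=0$, so $\tau$ is convex by Lemma \ref{value}. Since $\tau(h(x))\le0$, we have $\tau((1-t)h(z)+th(x))\le0$ for $0<t<1$. Hence there are points $x_t\in S$ with
\[
h_l(x_t)-h_l(z)\le t[h_l(x)-h_l(z)]+t^2\quad\text{for all }l .
\]
By Lemma \ref{pit}, $\|x_t-z\|=O(t)$ as $t\to0$. Proposition \ref{facts}(ii) now gives
\[
t\sum_r\alpha_r[h_{l_r}(x)-h_{l_r}(z)]+t^2\ge\sum_r\alpha_r[h_{l_r}(x_t)-h_{l_r}(z)]\ge-O(t^2).
\]
Dividing by $t$ and letting $t\to0$, we obtain \eqref{basic}.

\smallskip
\emph{The case $k<n$.} A term with $\xi_r=0$ is nonnegative by $(P_k)$ and can be dropped. Give each remaining index the mass $\pi_r:=\alpha_r\|\xi_r\|$, and let $\Lambda$ be the total mass. As long as $s>k$ masses are positive, take the two smallest, say $\pi_1$ and $\pi_2$. Give their sum to index $1$ with probability $\pi_1/(\pi_1+\pi_2)$ and to index $2$ otherwise, and set the other mass to zero. This step preserves the total mass and the expectation of each mass. The increment of $\sum_r\pi_r\xi_r/\|\xi_r\|$ has conditional mean zero and conditional second moment at most $4\pi_1\pi_2\le4\Lambda^2/s^2$.

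Dividing the final masses by $\|\xi_r\|$, we get random weights $\alpha'\ge0$ with at most $k$ nonzero entries, with $\mathbb{E}\alpha'=\alpha$, and with
\[
\mathbb{E}\Big\|\sum_r(\alpha_r'-\alpha_r)\xi_r\Big\|^2\le4\Lambda^2\sum_{s=k+1}^{n+1}\frac1{s^2}\le8\Lambda^2\sum_{s=k+1}^{n}\frac1{s^2}\le8\Lambda^2\delta_{n,k}^2 .
\]
Apply \eqref{P} to $\alpha'$ and take expectations. Since $\sqrt8<3$, this proves \eqref{basic}.
\end{proof}

\begin{corollary}\label{helly}
Let $h_1,\dots,h_M\colon\R^n\to\R$ be locally weakly convex, and let $S$ be closed and convex. If every subfamily of at most $n$ functions is generalized convex on $S$ at every point of $S$, then so is the whole family.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{main} applies to any such family, with $A_l:=\partial h_l$. Combine it with Proposition \ref{minimax}.
\end{proof}

\section{Approximate optimality conditions and duality relations}\label{conseq}

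We recall the solution concepts of \cite{QAT}. A \emph{precision} is a tuple $\E$ of intervals $[\epsilon_i^L,\epsilon_i^U]\subset\R_+$, $i=1,\dots,m$, with $\theta:=\sum_i(\epsilon_i^L+\epsilon_i^U)>0$. Let $\epsilon\in\R^{2m}$ be the vector of its endpoints. Let $\tilde\epsilon$ be the same vector with the two endpoints of each interval exchanged; subtraction of the intervals $\E$ corresponds to subtraction of $\tilde\epsilon$. Put
\[
\Omega_\E:=\{x\in S: g_j(x)\le\sqrt\theta,\ j=1,\dots,p\}.
\]
For $z\in S$ and $\lambda\in\R^p_+$, define
\begin{align*}
K(z,\lambda)&:=\sum_i[\partial f_i^L(z)+\partial f_i^U(z)]+\sum_j\lambda_j\co\bigcup_{v\in\V_j(z)}\partial_xg_j(z,v)+N(z;S),\\
\Lambda(z,\lambda)&:=\sum_i\big(|\partial f_i^L(z)|+|\partial f_i^U(z)|\big)+\sum_j\lambda_j|\partial g_j(z)|.
\end{align*}
Let $L(z,\lambda)\in\R^{2m}$ be obtained by adding $\frac1{2m}\sum_j\lambda_jg_j(z)$ to each entry of $f(z)$. The sum of its entries is
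\[
\ell(z,\lambda):=\varphi(z)+\sum_j\lambda_jg_j(z),\qquad\text{where }\varphi:=\sum_i(f_i^L+f_i^U).
\]

\begin{definition}[{see \cite{QAT}}]\label{concepts}
\ \begin{enumerate}[(i)]
\item A point $z\in\Omega_\E$ is an \emph{almost $\E$-quasi Pareto solution} of \eqref{RMP} if no $x\in\Omega$ satisfies $f(x)\prec f(z)-\|x-z\|\,\tilde\epsilon/\sqrt\theta$.
\item A pair $(z,\lambda)\in\Omega_\E\times\R^p_+$ is a \emph{KKT pair up to $\E$} if $0\in K(z,\lambda)+\sqrt\theta\,\mathbb{B}$, and $\lambda_j>0$ exactly when $g_j(z)>0$.
\item The \emph{Wolfe-type dual problem} attached to such a pair has as feasible points the pairs $(y,\mu)\in S\times\R^p_+$ with $0\in K(y,\mu)+\sqrt\theta\,\mathbb{B}$ and with $\mu_j\le\lambda_j$ whenever $g_j(z)>0$. The pair $(z,\lambda)$ is an \emph{$\E$-quasi Pareto solution} of this problem if no feasible pair satisfies $L(z,\lambda)\prec L(y,\mu)-\|y-z\|\,\tilde\epsilon/\sqrt\theta$.
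\item The pair $(z,\lambda)$ is a \emph{quasi-$\E$ Pareto saddle point on $S$} if no $\mu\in\R^p_+$ satisfies $L(z,\lambda)\prec L(z,\mu)-\|\mu-\lambda\|_1\,\epsilon/\sqrt\theta$, and no $x\in S$ satisfies $L(x,\lambda)+\|x-z\|\,\epsilon/\sqrt\theta\prec L(z,\lambda)$.
\end{enumerate}
\end{definition}

In \cite{QAT}, the point $x$ in (iv) ranges over $\R^n$. We restrict it to $S$, since generalized convexity on $S$ gives no information outside $S$.

Suppose that ($\mathcal{W}$) holds and that $(f,g)$ is generalized convex of order $k\le n$ at every point of $S$. Then Theorem \ref{main} gives, for all $x,z\in S$, $\lambda\in\R^p_+$ and $\zeta\in K(z,\lambda)$,
\begin{equation}\label{lagr}
\ell(x,\lambda)\ge\ell(z,\lambda)-\big(\|\zeta\|+3\delta_{n,k}\Lambda(z,\lambda)\big)\|x-z\| .
\end{equation}
From here we sum the endpoint inequalities, as in \cite{QAT}. Below, $\theta'$ is the sum of the endpoints of a second precision $\E'$.

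\begin{theorem}[Sufficient condition]\label{sufficiency}
Assume {\rm($\mathcal{W}$)}, and let $(f,g)$ be generalized convex of order $k$ on $S$ at every point of $S$, where $1\le k\le n$. Let $(z,\lambda)$ be a KKT pair up to $\E$. Then $z$ is an almost $\E'$-quasi Pareto solution of \eqref{RMP} whenever
\[
\sqrt{\theta'}\ge\sqrt\theta+3\delta_{n,k}\Lambda(z,\lambda).
\]
For $k=n$ one can take $\E'=\E$.
\end{theorem}

\begin{proof}
We have $z\in\Omega_\E\subset\Omega_{\E'}$. For $x\in\Omega$ we have $\lambda_jg_j(x)\le0\le\lambda_jg_j(z)$ for all $j$. Hence \eqref{lagr} gives $\varphi(x)\ge\varphi(z)-\sqrt{\theta'}\|x-z\|$. If $x$ satisfied the relation in Definition \ref{concepts}(i) for $\E'$, summing the entries would give the opposite strict inequality.
\end{proof}

\begin{theorem}[$\E$-duality and saddle points]\label{duality}
Assume {\rm($\mathcal{W}$)}, and let $(f,g)$ be generalized convex of order $n$ on $S$ at every point of $S$. Then every KKT pair $(z,\lambda)$ up to $\E$ is an $\E$-quasi Pareto solution of its Wolfe-type dual problem and a quasi-$\E$ Pareto saddle point on $S$.
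\end{theorem}

\begin{proof}
Let $(y,\mu)$ be dual feasible. Then $\mu_jg_j(z)\le\lambda_jg_j(z)$ for every $j$. Together with \eqref{lagr} at $(y,\mu)$, this gives
\[
\ell(y,\mu)-\sqrt\theta\|y-z\|\le\ell(z,\mu)\le\ell(z,\lambda).
\]
Next let $\mu\in\R^p_+$ be arbitrary. For each $j$, either $0<g_j(z)\le\sqrt\theta$, or $g_j(z)\le0=\lambda_j$. In both cases $(\mu_j-\lambda_j)g_j(z)\le\sqrt\theta\,|\mu_j-\lambda_j|$. Together with \eqref{lagr} at $(z,\lambda)$, this gives
\[
\ell(z,\mu)-\sqrt\theta\|\mu-\lambda\|_1\le\ell(z,\lambda)\le\ell(x,\lambda)+\sqrt\theta\|x-z\|\quad\forall x\in S.
\]
Summing the entries of any relation excluded in Definition \ref{concepts}(iii), (iv) would contradict one of these inequalities.
\end{proof}

\section{Lower bounds}\label{examples}

In this section $S=\R^n$, and we write $x=(x_1,x')\in\R\times\R^{n-1}$. By Proposition \ref{minimax}, a finite family is generalized convex of order $k$ at $z$ if and only if
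\begin{equation}\label{check}
q(x)-q(z)\ge-\|w\|\,\|x-z\|\quad\forall x\in\R^n
\end{equation}
for every convex combination $q$ of at most $k$ of its members, where $w$ is the same combination of any chosen subgradients at $z$. We use the $C^2$ function
\[
\phi(x):=\max\{0,1-\|x\|^2\}^3,\qquad\text{for which }\ 0\le\phi\le1,\quad\|\nabla\phi\|\le2,\quad\nabla^2\phi\succeq-6I.
\]

\begin{theorem}\label{lower}
Let $1\le k<n$. There is a problem \eqref{RMP} with $S=\R^n$, one objective, one constraint with $n-1$ scenarios, coercive $C^2$ data and a strictly feasible point, which is generalized convex of order $k$ at every point and has the following properties.
\begin{enumerate}[\rm(i)]
\item For every $\E$ there is a KKT pair $(z,\lambda)$ up to $\E$ such that
\[
10^{-4}\,\delta_{n,k}\Lambda(z,\lambda)\le\tfrac1{13},
\]
and $z$ is not an almost $\E'$-quasi Pareto solution for any $\E'$ with $\sqrt{\theta'}\le\frac1{13}$.
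\item If $\sqrt\theta\le\frac1{13}$, this pair is not a quasi-$\E$ Pareto saddle point.
\item After a fixed constant is added to the constraint, there is, for every $\E$ with $\sqrt\theta\le\frac1{13}$, a KKT pair up to $\E$ that is not an $\E$-quasi Pareto solution of its Wolfe-type dual problem.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Put $\delta:=\delta_{n,k}\in(0,1)$ and $R:=120/\delta$. In $\R^{n-1}$, let $e$ be the unit vector with equal positive entries. Let $u_1,\dots,u_{n-1}$ be the orthogonal projections of the standard basis vectors onto $e^\perp$. Then $\|u_v\|\le1$ and $\sum_vu_v=0$. Define
\begin{gather*}
a_0:=(0,Re),\qquad a_v:=(0,-Re+Ru_v)\quad(v=1,\dots,n-1),\\
B(x):=\tfrac1{12}\phi(3x_1,x'),\qquad H(x):=\tfrac12\|x\|^2+B(x),\qquad F_r(x):=H(x)-\langle a_r,x\rangle .
\end{gather*}
The problem has the data
\[
f_1:=[F_0,F_0+1],\qquad g_1(x,v):=F_v(x)-\tfrac1{12},\quad v\in\V_1:=\{1,\dots,n-1\}.
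\]

\smallskip
\emph{Order $k$.} Let $(\mu_0,\dots,\mu_{n-1})$ be a probability vector with at most $k$ nonzero entries. Put $a:=\sum_r\mu_ra_r$ and $\varsigma:=1-\mu_0$. Then
\[
\frac{\|a\|^2}{R^2}=(1-2\varsigma)^2+\Big(\sum_{v\ge1}\mu_v^2-\frac{\varsigma^2}{n-1}\Big),
\]
and both terms are nonnegative. If $\varsigma\le\frac13$ or $\varsigma=1$, the first term is at least $\frac19$. Otherwise $k\ge2$, at most $k-1$ of the $\mu_v$ with $v\ge1$ are nonzero, and the second term is at least
\[
\frac19\Big(\frac1{k-1}-\frac1{n-1}\Big)\ge\frac{\delta^2}9 .
\]
In all cases $\|a\|\ge R\delta/3=40$.

We verify \eqref{check} for $q=H-\langle a,\cdot\rangle$. Put $d:=x-z$, $w:=\nabla H(z)-a$ and $\Delta:=H(x)-H(z)-\langle\nabla H(z),d\rangle$. We must show that
\begin{equation}\label{goal}
\Delta+\langle w,d\rangle+\|w\|\,\|d\|\ge0 .
\end{equation}
This is clear when $\Delta\ge0$. We have $\Delta\ge0$ if $B(z)=0$, because $B\ge0$ and then $\nabla B(z)=0$. We also have $\Delta\ge0$ if $|d_1|\le\|d\|/3$, because at every point
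\[
\langle\nabla^2H\,d,d\rangle\ge\|d\|^2-\tfrac12\big(9d_1^2+\|d'\|^2\big)=\tfrac12\|d\|^2-4d_1^2 .
\]
In the remaining case, $|z_1|\le\frac13$, $\|z\|\le1$ and $\|d'\|\le\frac{\sqrt8}3\|d\|\le\frac{17}{18}\|d\|$. Since $\|\nabla B\|\le\frac12$ and the first coordinate of $a$ is zero, we get
\[
\Delta\ge-\|d\|,\qquad|w_1|\le1,\qquad\|w\|\ge40-\tfrac32>36 .
\]
So the left-hand side of \eqref{goal} is at least $(\|w\|/18-2)\|d\|\ge0$.

\smallskip
\emph{Proof of} (i). Put $\bar x:=(\frac13,0)$. For every $r$ we have $F_r(0)=\frac1{12}$ and $F_r(\bar x)=\frac1{18}$. In particular, $\bar x$ is strictly feasible. At $z_s:=(0,se)$ all scenarios are active, and $g_1(z_s)=Rs+O(s^2)$. Giving the scenarios equal weights, we find
\[
4\nabla H(z_s)=2\nabla F_0(z_s)+\frac2{n-1}\sum_{v\ge1}\nabla F_v(z_s)\in K(z_s,2).
\]
Since $\nabla H(0)=0$, the pair $(z_s,2)$ is a KKT pair up to $\E$ for all small $s>0$. As $s\to0$,
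\[
\lim\Lambda(z_s,2)\le(2+2\sqrt2)R<\frac{600}\delta,\qquad\lim\frac{F_0(z_s)-F_0(\bar x)}{\|z_s-\bar x\|}=\frac1{12}.
\]
So, for small $s$, we have $10^{-4}\delta\Lambda(z_s,2)\le\frac1{13}$, and both endpoints of $f_1$ decrease by more than $\|z_s-\bar x\|/13$ from $z_s$ to $\bar x$. Each endpoint of $\E'$ divided by $\sqrt{\theta'}$ is at most $\sqrt{\theta'}$. This proves (i).

\smallskip
\emph{Proof of} (ii). Both entries of $L(z_s,2)-L(\bar x,2)$ tend to $\frac1{18}$. The limit of $\sqrt\theta\,\|z_s-\bar x\|$ is at most $\frac1{39}$. For small $s$, the point $\bar x$ therefore violates the second condition in Definition \ref{concepts}(iv).

\smallskip
\emph{Proof of} (iii). Let $x^*$ minimize $H$ on the first coordinate axis. Then $H(x^*)\le\frac1{18}$ and $\|x^*\|\le\frac13$, and $\nabla H(x^*)=0$ by symmetry. Replace the constant $\frac1{12}$ in the constraint by $H(x^*)$. As in the proof of (i), $(x^*+z_s,2)$ is a KKT pair up to $\E$ for small $s>0$. The pair $(0,2)$ is dual feasible. Both entries of $L(0,2)-L(x^*+z_s,2)$ tend to $2[H(0)-H(x^*)]\ge\frac1{18}$, while $\sqrt\theta\,\|x^*\|\le\frac1{39}$. For small $s$, the pair $(0,2)$ therefore violates Definition \ref{concepts}(iii).
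\end{proof}

Letting $\theta\to0$ in (i), we see that the constant $3$ in Theorem \ref{sufficiency} cannot be replaced by a number below $10^{-4}$, for any $k<n$.

The remaining examples concern order $n$. The first shows that weak convexity cannot be dropped from Theorem \ref{sufficiency} and Corollary \ref{helly}. Only one of its functions is nonsmooth, and all the others are convex.

\begin{example}\label{kink}
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Let $\Sigma$ be the simplex with vertices $a_0:=e_1$, $a_1:=0$ and $a_v:=e_v$ for $2\le v\le n$. Put $z^0:=\frac1{n+2}(1,\dots,1)$, and let $2\varrho$ be the distance from $z^0$ to the boundary of $\Sigma$. Define
\[
x^\sharp:=(|x_1|,x'),\qquad B(x):=\frac{\varrho^2}6\,\phi\Big(\frac{x-z^0}\varrho\Big),\qquad F_r(x):=\tfrac12\|x^\sharp-a_r\|^2+B(x).
\]
Then $\frac12\|\cdot\|^2+B$ is convex, $\|\nabla B\|\le\varrho/3$, and $B$ vanishes where $x_1\le\varrho$. The functions $F_1,\dots,F_n$ are convex and $C^2$, and $F_0=F_1+\frac12-|x_1|$. Consider the problem with
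\[
f_1:=[F_0,F_1+1],\qquad g_1(x,v):=F_v(x)-F_v(z^0),\quad v\in\{1,\dots,n\}.
\]

We check \eqref{check} for order $n$. Up to a constant, $q(x)=\frac12\|x^\sharp-a\|^2+B(x)$, where $a$ lies on the boundary of $\Sigma$. When $z_1=0$ we have $\partial F_0(z)=\{z-e_1,z+e_1\}$. Thus $\|w\|=\|z^\sharp-a+\nabla B(z)\|$ at every $z$ and for every choice of subgradients. If $B(z)=0$, then \eqref{check} follows from $B\ge0$, the convexity of the squared norm, and $\|x^\sharp-z^\sharp\|\le\|x-z\|$.

Let $B(z)>0$. Then $z=z^\sharp$ and $\|w\|\ge2\varrho/3$. Since $q$ is convex on the half-space $\{x_1\ge0\}$,
\[
q(x^\sharp)\ge q(z)-\|w\|\,\|x^\sharp-z\|.
\]
This gives \eqref{check} unless $x_1<0$ and $B(x^\sharp)>0$. In that case $q(x)\ge q(x^\sharp)-\varrho^2/6$. Moreover, $\|x^\sharp-z\|\le2\varrho$ and $\|x-z\|^2\ge\|x^\sharp-z\|^2+4\varrho^2$. Hence
\[
\|w\|\big(\|x-z\|-\|x^\sharp-z\|\big)\ge\tfrac23(\sqrt8-2)\varrho^2>\tfrac16\varrho^2,
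\]
and \eqref{check} holds again.

At $z_s:=z^0+se_1$ all scenarios are active, and $g_1(z_s)=s/(n+2)+O(s^2)$. Also,
\[
\nabla F_0(z^0)+\nabla F_1(z^0)+\sum_{v=1}^n\nabla F_v(z^0)=0 .
\]
So $(z_s,n)$ is a KKT pair up to $\E$ for small $s>0$. At the mirror image of $z^0$ in the hyperplane $\{x_1=0\}$, every $F_r$ takes the value $F_r(z^0)-\varrho^2/6$. This point is feasible. Hence $z_s$ is not an almost $\E$-quasi Pareto solution when $\theta$ and $s$ are small.
\end{example}

In the last two examples, $a_0,\dots,a_n$ are the vertices of a simplex that contains $2\mathbb{B}$, with $\sum_ra_r=0$. Every convex combination $a$ of $n$ of them satisfies $\|a\|\ge2$.

Theorems 3.3 and 5.1 of \cite{QAT} impose their hypotheses only at the point $z$. With order $n$, this is not enough.

\begin{example}\label{point}
Let $\chi\colon\R^n\to[0,1]$ be smooth, equal to $1$ on $\mathbb{B}$ and to $0$ where $\|x\|\ge2$. Put $F_r(x):=\chi(x)\langle a_r,x\rangle-(1-\chi(x))$. Since $\|a\|\,\|x\|\ge1$ wherever $\chi(x)<1$, inequality \eqref{check} holds for order $n$ at $z=0$. Let $\sqrt\theta<\frac12$, and take
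\[
f_1:=[F_0,F_0+1],\qquad g_1(x,v):=F_v(x)+\sqrt\theta,\quad v\in\{1,\dots,n\}.
\]
Then $(0,2n)$ is a KKT pair up to $\E$. All $F_r$ vanish at $0$ and equal $-1$ on the sphere $\|x\|=2$. So $0$ is not an almost $\E$-quasi Pareto solution, and $(0,2n)$ is not a quasi-$\E$ Pareto saddle point.
\end{example}

Finally, Corollary \ref{helly} depends on the exact bound $\|\omega\|\le\|x-z\|$.

\begin{example}\label{constant}
Let $0<\eta\le\frac14$. Put $B(x):=\eta^2\phi(x/\eta)$ and $F_r(x):=\frac12\|x-a_r\|^2+B(x)$. These functions are $C^2$, and $\|\nabla B\|\le2\eta$. Up to a constant, a convex combination of $n$ of them is $q=\frac12\|\cdot-a\|^2+B$. If $B(z)=0$, then \eqref{check} holds. If $B(z)>0$, then $\|w\|\ge\|z-a\|-2\eta\ge1$, and
\[
q(x)-q(z)\ge-(\|z-a\|+2\eta)\|x-z\|\ge-(1+4\eta)\|w\|\,\|x-z\| .
\]
By Proposition \ref{minimax}, for all $x$ and $z$, any $n$ of the functions have a common direction with $\|\omega\|\le(1+4\eta)\|x-z\|$. However, the average of all the $F_r$ has gradient $0$ and Hessian $-5I$ at the origin. For $z=0$ and small $x\ne0$, the whole family therefore has no common direction of any length.
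\end{example}

\section{Conclusions}\label{concl}

We have studied generalized convexity of order $k$, imposed at every point of a closed convex set $S\subset\R^n$, for problems \eqref{RMP} with locally weakly convex data. In this setting, the sufficiency, $\E$-duality and saddle point conclusions of \cite{QAT}, the last taken on $S$, hold for all problems of order $k$ exactly when $k\ge n$. For $k<n$, the worst-case loss in the tolerance of the sufficient condition is $\Lambda\sqrt{1/k-1/n}$ up to absolute constants. For general locally Lipschitz data, the sufficient condition requires order $n+1$.

We have not determined the best constant in Theorem \ref{sufficiency}. We also do not know whether order $n$ suffices for data that are only continuously differentiable, since the proof of Lemma \ref{value} uses the quadratic error in Proposition \ref{facts}(ii).

\end{document}
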